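# ON LOCATING JUMP POINTS BY FOLLOWING A KERNEL DIAGNOSTIC TO ZERO BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peak of a Gaussian kernel diagnostic can be followed continuously as the bandwidth decreases. We show that there is no need to stop. A deterministic inequality, sharp in its leading term, bounds the distance that the peak can travel below any given bandwidth. For a jump in an otherwise continuous regression curve, with stationary ergodic errors of zero mean and any sufficiently small fixed starting bandwidth, the point reached at bandwidth zero converges at the optimal rate $n^{-1}$. No least-squares step, stopping rule or second moment is needed. For jumps in Hölder curves that shrink slowly enough, with regular design and independent sub-Gaussian errors, we obtain the optimal rate and a limit law. The method also locates cusps and jumps in derivatives of unknown order. Started at infinite bandwidth, it estimates the inflection point of an S-shaped curve, and the mode of a unimodal density, with no tuning parameter at all. If the curve behaves locally like a power of unknown order $\alpha$, and the data are independent (in regression, with regular design and bounded error variances), these two estimators attain the rate $n^{-1/(2\alpha+1)}$, with no logarithmic factor.

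*Key words and phrases:* Bandwidth, change point, edge focusing, heat equation, inflection point, mode tree, nonparametric regression, scale space.

## 1. Introduction

A kernel estimator of the slope of a curve has a peak near each jump. At large bandwidths the peak is easy to find but poorly located, and at small bandwidths it is lost among peaks caused by noise. Gijbels, Hall and Kneip (1999) made this conflict precise. For light-tailed errors the highest peak can be trusted down to bandwidths of order $n^{-1}\log n$, and gives the convergence rate $n^{-1}(\log n)^{1/2}$. For heavy-tailed errors a power of $n$ is lost. To reach the optimal rate $n^{-1}$ they added a local least-squares step, assuming slightly more than two moments. They also noticed that reapplying the diagnostic in shrinking windows replaces the logarithm by its iterates. In their numerical work they followed each peak through decreasing bandwidths, stopped before the noise took over, and then passed to least squares.

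What happens if the peak is simply followed to bandwidth zero? There is reason to expect nothing useful. At small bandwidths the diagnostic consists almost entirely of noise, and the speed at which a peak moves has no upper bound. In this paper we show that, for the Gaussian kernel, the end point is nevertheless a rate-optimal estimator. Choosing the final bandwidth, usually the delicate part of such a method, turns out to be unnecessary.

The explanation is a property of the heat equation. Suppose the slope of the diagnostic at bandwidth $h$ is appreciable at some point, relative to the partial sums of the data. Then no peak can later travel more than a multiple of $h$ beyond that point (Theorem 2.1). The signal therefore guides a peak down to the bandwidth at which noise first matters near the jump, and from there on the peak is trapped. We never need to know what that bandwidth is.

For finitely many jumps in a continuous curve this gives the rate $n^{-1}$, for stationary ergodic errors with zero mean and any sufficiently small fixed starting bandwidth. All starting bandwidths in a wide range lead to exactly the same estimate. For a jump of size $\Delta\to0$ that is still visible at the starting bandwidth, with regular design and independent sub-Gaussian errors, the rate is $(n\Delta^2)^{-1}$. For identically distributed errors and Hölder curves we find the limit law. These rates are known for least-squares and one-sided methods; see Loader (1996), Müller and Song (1997) and Verzelen *et al.* (2023). What is new is that a smooth diagnostic attains them unaided. Gijbels and Goderniaux (2004) select the bandwidths of the two-step method by the bootstrap, and Wu and Zhou (2024) combine filters over a prescribed range of scales.

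The argument applies to any feature near which the curve behaves like a power, of order $\alpha$ say. With independent errors of bounded variance it gives the rate $n^{-1/(2\alpha+1)}$, found for cusps by Raimondo (1998), without knowledge of $\alpha$. For the inflection point of an S-shaped curve even the starting bandwidth disappears. There Feng *et al.* (2022) obtained the rate $(n^{-1}\log n)^{1/(2\alpha+1)}$ for a tuning-free least-squares estimator, together with a lower bound of order $n^{-1/(2\alpha+1)}$. Our tuning-free estimator attains the order of that lower bound. For a unimodal density, the corresponding estimator is the foot of the trunk of the mode tree of Minnotte and Scott (1993).

Coarse-to-fine tracking is due to Witkin (1983). It underlies the edge focusing of Bergholm (1987) and the wavelet maxima lines of Mallat and Hwang (1992). That Gaussian tracks do not end at a positive bandwidth is classical; see Babaud *et al.* (1986), Yuille and Poggio (1986), Angenent (1988) and Allen and Kon (2014). Bergholm (1987) and Lindeberg (1992) computed the drift of features in particular models and the velocity of a track. Statistical accounts, such as those of Chaudhuri and Marron (2000) and Bigot (2005), concern bandwidths at which signal can be distinguished from noise. Mode estimators that zoom in through nested windows go back to Robertson and Cryer (1974), and Arias-Castro *et al.* (2022) proved that one of them is rate-adaptive. In those methods the displacement is bounded by construction. We know of no earlier general bound for a freely moving track. Our proof is a harmonic-measure argument, similar in spirit to those used for level curves of holomorphic functions (MacLane (1963)).

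The results are confined to one dimension, the Gaussian kernel and exact tracking. We make no claim that the constants are optimal, and report no simulations. Section 2 describes the method and states the theorems. Proofs are in Section 3.

## 2. Methodology

### 2.1 *Introduction and summary*

The regression model is

$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}$$

where $X_1\le\dots\le X_n$ lie in $\mathcal I=[0,1]$. The design is called *regular* if $X_i=(i-c)/n$ for some $c\in[0,1]$. It is called *stochastic* if the $X_i$ are the order statistics of a sample, independent of the errors, from a density on $\mathcal I$ that is bounded away from zero.

Subsection 2.2 defines the diagnostic and its tracks, and Subsection 2.3 the jump-point estimator. Subsection 2.4 contains the main inequality and the theory for jumps. Other features are treated in Subsection 2.5.

### 2.2 *The diagnostic and its tracks*

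Put $Y(x)=Y_i$ for $(i-1)/n<x\le i/n$, and extend $Y$ to the line by reflection, so that it is even and has period 2. For stochastic design, smoothing is thus done on the scale of ranks. Let $\phi$ be the standard Normal density and $\phi_h=h^{-1}\phi(\cdot/h)$. The diagnostics are

$$D_q(x,h)=(\phi_h*Y)^{(q)}(x),\qquad q\ge0 .$$

For jumps we use $D=D_1$. A *peak* is a local maximum of $|D(\cdot,h)|$ in $\mathcal I$.

It helps to work more generally. Let $r\ge1$ be an integer, and let $S$ be a Borel function of polynomial growth that is not almost everywhere equal to a polynomial of degree less than $r$. Define

$$u(x,h)=(\phi_h*S)^{(r)}(x)=h^{-r}E\{S(x+hZ)\,\mathrm{He}_r(Z)\}, \tag{2.2}$$

where $Z$ is standard Normal and $\mathrm{He}_r$ is the monic Hermite polynomial of degree $r$. Each function $u(\cdot,h)$ is analytic and not identically zero.

A *track* is a continuous function $z$, defined on an interval of bandwidths, such that $u\{z(h),h\}=0$. Its *foot* is $\lim_{h\downarrow0}z(h)$. There are two statistical cases:

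- With $S(x)=\int_0^xY$ and $r=q+2$, tracks follow the stationary points of $D_q$.
- With $S$ an empirical distribution function and $r=2$, they follow the stationary points of the kernel density estimator.

At a simple zero a track satisfies $z'(h)=-h\,u_{xx}/u_x$. At a multiple zero it may branch. All our results hold whichever branch is taken.

### 2.3 *The estimator*

Suppose that

$$g(x)=g_0(x)+\sum_{j=1}^k\Delta_jI(x>x_j),$$

where $g_0$ is continuous, $0<x_1<\dots<x_k<1$, each $\Delta_j\ne0$, and $k$ is known. Take a starting bandwidth $h_0$, find the $k$ highest peaks of $|D(\cdot,h_0)|$, and number them from left to right. Follow the $j$-th to its foot $\hat\theta_j$. Put $\hat x_j=X_i$, where $i\in\{1,\dots,n\}$ minimizes $|i/n-\hat\theta_j|$.

### 2.4 *Theoretical results for jump points*

Our main tool involves no probability model. Write $\log_+=\max(\log,0)$.

**THEOREM 2.1.** (a) *Suppose that $u(x,h_0)\ne0$ and that, for some $p\ge0$ and some polynomial $Q$ of degree less than $r$,*

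$$|S(y)-Q(y)|\le M(1+|y-x|/h_0)^p\quad\text{for all }y. \tag{2.3}$$

*There is a constant $C$, depending only on $r$ and $p$, for which the following holds with*

$$\Lambda=\left\{2\log_+\frac{M}{h_0^r\,|u(x,h_0)|}\right\}^{1/2}+C. \tag{2.4}$$

*A track with $z(h_0)<x$ satisfies $z(h)\le x+\Lambda h_0$ for all $h\le h_0$ in its domain. A track with $z(h_0)>x$ likewise satisfies $z(h)\ge x-\Lambda h_0$.*

(b) *Every zero of $u(\cdot,h_0)$ is the upper end of a track on $(0,h_0]$. In the two statistical cases every such track has a foot.*

(c) *If $p\ge r-1$, the factor 2 in (2.4) cannot be reduced.*

No smoothness is required of $S$. The function $u$ may grow like $h^{-r}$ as $h\to0$, and may have arbitrarily many zeros near the track.

We now apply this to jumps. Let $\nu_j$ be the number of design points not exceeding $x_j$, and put $\theta_j=\nu_j/n$ and $\Delta=\min_j|\Delta_j|$. Let $a$ be the smallest gap between $0,\theta_1,\dots,\theta_k,1$. Let $\eta\in(0,1)$ be a small absolute constant, to be fixed in the proof. Call $H>0$ *admissible* if

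$$H\le\frac{\eta a\Delta}{\sum_j|\Delta_j|},\qquad\text{and}\qquad|g_0(X_i)-g_0(X_{i'})|\le\eta\Delta\ \text{ whenever }|i-i'|\le nH+1. \tag{2.5}$$

A *run* is a set $J$ of consecutive indices, possibly empty. We measure the noise globally and locally by

$$m^*=\max_J\left\{\frac{|\sum_{i\in J}\epsilon_i|}{\eta\Delta}-|J|\right\},\qquad m_j=\max_J\left\{\frac{|\sum_{i\in J}\epsilon_i|}{\eta|\Delta_j|}-|J|\right\}.$$

The first maximum is over all runs. The second is over runs that are empty, end at $\nu_j$, or begin at $\nu_j+1$. Thus $0\le m_j\le m^*$.

**THEOREM 2.2.** *There are absolute constants $\eta$ and $C$ for which the following statements hold.*

(a) *Let the design and errors be arbitrary, and let $H>m^*/n$ be admissible. There are $k$ tracks on $(m^*/n,H]$ that carry the $k$ highest peaks at every bandwidth in this range. For any $h_0$ in the range,*

$$|\hat\theta_j-\theta_j|\le Cm_j/n,\qquad1\le j\le k.$$

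(b) *Let $g$ be fixed, the design regular or stochastic, and the errors stationary and ergodic with zero mean. Then for every sufficiently small fixed $h_0$,*

$$\hat x_j-x_j=O_p(n^{-1}),\qquad1\le j\le k.$$

*If the errors are also independent with finite variance, this holds too for any sequence $h_0\to0$ with $nh_0^2\to\infty$.*

(c) *Let the design be regular and the errors independent, with $Ee^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. If $h_0$ is admissible and $nh_0\ge\sigma^2(\eta\Delta)^{-2}\log n$, then for all $t>0$,*

$$P\{|\hat x_j-x_j|>Cn^{-1}(1+t\sigma^2\Delta_j^{-2})\}\le4e^{-t}+2n^{-1}.$$

Part (a) shows where the losses of the ordinary diagnostic come from. A search for the highest peak is limited by $m^*$, which is of order $\log n$ for Normal errors and a power of $n$ for Student's $t$. Tracking is limited only by $m_j$, which for a fixed jump is bounded in probability. The starting bandwidth serves only to identify the track.

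Suppose $k=1$ and $g_0$ is Hölder continuous with exponent $s\le1$. Then a bandwidth meeting the conditions of (c) exists once $\Delta$ exceeds a constant multiple of $(n^{-1}\log n)^{s/(2s+1)}$, the order of the uniform error in estimating $g_0$. For independent and identically distributed errors with no moments at all, (c) may be applied to $\arctan Y_i$, whose mean curve jumps at the same points as $g$.

Next we give the limit law for small jumps. Let $W$ be a two-sided standard Brownian motion, and consider the tracks of

$$S_\infty(y)=\max(y,0)+W(y),\qquad r=3 .$$

**THEOREM 2.3.** *Almost surely there is exactly one track of $S_\infty$ on $(0,\infty)$ with $z(h)/h\to0$ as $h\to\infty$, and it has a foot $\xi$. The distribution of $\xi$ is symmetric and continuous.*

*Let $k=1$, let $x_1$ and $g_0$ be fixed, and let $g_0$ be Hölder continuous with exponent $s$. Assume regular design, and independent sub-Gaussian errors from a fixed distribution with zero mean and variance $\sigma^2>0$. If $\Delta\to0$, $h_0^s/\Delta\to0$ and $nh_0\Delta^2/\log n\to\infty$, then*

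$$n\Delta^2\sigma^{-2}(\hat x_1-x_1)\to\xi\quad\text{in distribution.}$$

This yields confidence intervals without estimating $\Delta$ or $\sigma$, by the convex-hull device of Kuchibhotla *et al.* (2024). Split the data into $K$ interleaved subsamples and take the range of the $K$ estimates. Under the conditions of the theorem its coverage tends to $1-2^{1-K}$, and its length is $O_p\{(n\Delta^2)^{-1}\}$.

### 2.5 *Other features*

Fix $q\ge0$. Let $\alpha\ge0$, and let

$$G(y)=c_+\,y^\alpha I(y>0)+c_-\,|y|^\alpha I(y\le0)$$

be a function that is not a polynomial of degree at most $q$. We say that $g$ has a feature of shape $G$ at $x_0$, with tolerance $\zeta$, if for some polynomial $Q$ of degree at most $q$,

$$|g(x)-Q(x)-G(x-x_0)|\le\zeta|x-x_0|^\alpha\quad\text{for }0<|x-x_0|\le\delta. \tag{2.6}$$

This covers jumps, cusps, jumps in derivatives, modes and inflection points.

Assume that the design is regular and $[x_0-\delta,x_0+\delta]\subseteq\mathcal I$. Let $V$ bound $|g|$, the total variation of $g$, and the absolute values of the coefficients of $Q$. Assume also that, for some $0\le\gamma<1$ and every run $J$,

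$$E\max_{J'\subseteq J}\Big|\sum_{i\in J'}\epsilon_i\Big|\le\sigma|J|^\gamma, \tag{2.7}$$

the maximum being over runs. We call these conditions (C).

For independent errors with zero mean, (2.7) holds with $\gamma=\frac12$ if the variances are bounded, and with $\gamma=1/b$ if the moments of order $b\in(1,2)$ are bounded. For fractional Gaussian noise it holds with $\gamma$ equal to the Hurst index. Put

$$\tau_n=n^{-(1-\gamma)/(\alpha+1-\gamma)},$$

which equals $n^{-1/(2\alpha+1)}$ when $\gamma=\frac12$.

**THEOREM 2.4.** (a) *Given $q$, $G$ and $B>0$, there is a $\zeta>0$ with the following property. Under (2.6) and* (C) *there are constants $H,C>0$, depending only on $q,G,B,\delta,V,\sigma,\gamma$, such that for each $0<\tau\le H$, with probability at least*

$$1-C(\tau_n/\tau)^{\alpha+1-\gamma},$$

*every track of stationary points of $D_q$ that meets the set $\{(x,h):|x-x_0|\le Bh,\ \tau\le h\le H\}$ has its foot within $C\tau$ of $x_0$.*

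(b) *Assume regular design and (2.7). Suppose that $\alpha<q$ and that $g-G(\cdot-x_0)$ has $q$ bounded derivatives on $\mathcal I$. Let $\mathcal J\subset(0,1)$ be a compact interval with $x_0$ in its interior. Then for every sufficiently small fixed $h_0$, the track started at the maximizer of $|D_q(\cdot,h_0)|$ on $\mathcal J$ has foot $x_0+O_p(\tau_n)$.*

The procedure uses neither $\alpha$ nor $\gamma$. For independent Normal errors the rate $\tau_n$ is minimax over the class defined by (2.6). To see this, compare $G(x-x_0)$ with the curve obtained on replacing it by $G(x-x_0-\tau_n)$ for $|x-x_0|\le K\tau_n$. For large $K$ both curves satisfy (2.6), their features are $\tau_n$ apart, and the Kullback–Leibler divergence is bounded. When $\alpha\ge\frac12$, further smoothness assumptions can permit faster rates; see Goldenshluger *et al.* (2006). We do not claim those rates for tracking.

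Finally, under a shape restriction the track can be started at infinity. If there is just one stationary point for all sufficiently large $h$ (in $\mathcal I$, in the case of regression), we call its track the *trunk*.

**THEOREM 2.5.** (a) *Let $g$ be nondecreasing on $\mathcal I$, convex on $[0,x_0)$ and concave on $(x_0,1]$, where $0<x_0<1$. Suppose that, as $y\to0$,*

$$g(x_0+y)=a_0+a_1y+G(y)+o(|y|^\alpha),$$

*where either $0\le\alpha<1$ and $c_+>0>c_-$, or $\alpha>1$ and $c_+<0<c_-$. Assume regular design and (2.7). Then the trunk of $D$ exists with probability tending to 1, and its foot is $x_0+O_p(\tau_n)$.*

(b) *Let $f$ be a density that is nondecreasing to the left of $x_0$ and nonincreasing to the right. Suppose that $f(x_0+y)=f(x_0)+G(y)+o(|y|^\alpha)$, where $\alpha>0$ and $c_+,c_-<0$. For a random sample of size $n$ from $f$, the trunk of the Gaussian kernel density estimator exists, and its foot is $x_0+O_p(n^{-1/(2\alpha+1)})$.*

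In (a), with $\gamma=\frac12$, a single estimator converges at rate $n^{-1}$ if the steepest point is a jump, and at rate $n^{-1/7}$ if it is an ordinary inflection point. Part (b) has a simple description when there is no branching. At very small bandwidths every observation carries a mode. These modes disappear as the bandwidth grows, and the estimator is the observation whose mode survives.

## 3. Technical arguments

Positive constants $c$ and $C$ may change from line to line.

### 3.1 *Proof of Theorem* 2.1

Put $v(x,t)=u(x,t^{1/2})$, so that $v_t=\frac12v_{xx}$.

*Step 1. The displacement bound.* By reflection it suffices to treat $z(h_0)<x$. After translating, rescaling and subtracting $Q$, we may take $x=0$, $h_0=1$, $M=1$ and $Q=0$. Then (2.2) gives

$$|v(y,t)|\le Ct^{-r/2}(1+|y|)^p,\qquad0<t\le1. \tag{3.1}$$

Suppose $z(t_1^{1/2})=\lambda$ for some $t_1\in(0,1)$. We must show that $\lambda\le\Lambda$, and may assume $\lambda\ge2$.

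Let $W$ be a standard Brownian motion. By the semigroup property, $v(W_s,1-s)$ is a continuous martingale on $0\le s\le1-t_1$. Introduce the barrier

$$b(t)=\lambda-t^{1/4}.$$

Let $T_0$ be the first $s\le1-t_1$ at which $W_s=z\{(1-s)^{1/2}\}$, and let $T$ be the first $s\le1$ at which $W_s=b(1-s)$. Each is infinite if there is no such time.

At $s=0$ the motion lies to the right of the track and to the left of the barrier. At $s=1-t_1$ the track lies to the right of the barrier. Hence $\min(T_0,T)\le1-t_1$. Since $v$ vanishes on the track, optional stopping and (3.1) give

$$|v(0,1)|\le C\lambda^pE\{(1-T)^{-r/2};\,T<1\}\le C\lambda^p\sum_{j\ge0}2^{jr/2}\pi_j, \tag{3.2}$$

where $\pi_j=P(2^{-j-1}<1-T\le2^{-j})$.

We bound $\pi_j$ in two ways. First, the barrier is never below $\lambda-1$, so

$$\pi_j\le e^{-(\lambda-1)^2/2}.$$

Secondly, the barrier recedes so fast that a late first passage is very unlikely. Let $j\ge1$. On the event defining $\pi_j$, the motion is below $b(2^{1-j})$ at time $1-2^{1-j}$, and reaches at least $b(2^{-j})$ before time 1. It therefore rises by at least $(2^{1/4}-1)2^{-j/4}$ in a time of at most $2^{1-j}$. By the reflection principle,

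$$\pi_j\le\exp(-c_02^{j/2})$$

for an absolute constant $c_0\in(0,1)$.

Use the first bound when $c_02^{j/2}\le\lambda^2$. For the remaining $j$, the second gives $\pi_j\le e^{-\lambda^2/2}\exp(-c_02^{j/2}/2)$. Then (3.2) becomes

$$|v(0,1)|\le C\lambda^{p+2r}e^{-(\lambda-1)^2/2}\le Ce^{-(\lambda-2)^2/2}.$$

Solving for $\lambda$ proves (a).

*Step 2. Continuation.* The local structure is classical, and we recall the argument. Suppose $v(\cdot,t_0)$ has a zero of order $l$ at $x$. Since $\partial_t^jv=2^{-j}\partial_x^{2j}v$, Taylor expansion shows that

$$e^{-l}\,v(x+ey,\ t_0-e^2),$$

as a function of $y$ and a small parameter $e$, extends smoothly to $e=0$. There it equals a nonzero multiple of $\mathrm{He}_l(y)$, which has $l$ simple real roots. By the implicit function theorem,

$$l\text{ distinct curves of simple zeros leave }(x,t_0)\text{ in the direction of decreasing }t. \tag{3.3}$$

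Now take a track that starts at the given zero and is maximal in the downward direction. By (3.3) its domain has the form $(h_1,h_0]$. It is bounded, by part (a), because $u(\cdot,h_0)$ is nonzero at points on both sides of $z(h_0)$. If $h_1>0$, its limit points as $h\downarrow h_1$ form an interval of zeros of the analytic function $u(\cdot,h_1)$. This interval is a single point, so the track extends, contrary to maximality. Thus $h_1=0$.

In the statistical cases, $u(x,h)=\sum_ic_i\phi_h^{(l)}(x-s_i)$ for some $l$, with a finite or periodic family of knots $s_i$ and nonzero coefficients $c_i$. Suppose $x$ is not a knot and has a unique nearest knot. The term for that knot dominates as $h\to0$, so $u(x,h)\ne0$ for all small $h$. Such points $x$ are dense, and a track cannot cross any one of them at arbitrarily small bandwidths. A bounded track therefore converges. This proves (b).

*Step 3. Sharpness.* For $\lambda\ge1$ let $S$ be the $r$-fold integral from $-\infty$ of the measure $\delta_{\lambda+1}-e^{-2\lambda-2}\delta_{\lambda-1}$. Then (2.3) holds with $x=0$, $h_0=M=1$ and $Q=0$, and

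$$u(y,h)=\phi_h(y-\lambda-1)-e^{-2\lambda-2}\phi_h(y-\lambda+1).$$

The only track is $z(h)=\lambda-(\lambda+1)h^2$, which has $z(1)=-1$ and foot $\lambda$. Since $u(0,1)=(1-e^{-2})\phi(\lambda+1)$, the first term in (2.4) is $\lambda+O(1)$. Letting $\lambda\to\infty$ proves (c).

### 3.2 *Proof of Theorem* 2.2

*Step 1. Effect of reflection.* Let $w$ be integrable on $\mathcal I$ and extended by reflection. Let $x\in\mathcal I$, $0\le\tau\le1$ and $\beta\ge1$, and put $F(y)=\int_x^yw$. Then

$$|F(y)|\le A(\tau+|y-x|)^\beta\text{ on }\mathcal I\quad\Longrightarrow\quad|F(y)|\le C_\beta A(\tau+|y-x|)^\beta\text{ on }\mathbb R. \tag{3.4}$$

Indeed, for $-1\le y\le0$ we have $F(y)=2F(0)-F(-y)$, and both $0$ and $-y$ are at least as close to $x$ as $y$ is. The case $1\le y\le2$ is similar. For other $y$ we have $|y-x|\ge1$ and $|F(y)|\le C|y-x|\sup_{\mathcal I}|F|$.

*Step 2. Expansion of the diagnostic.* Let $\epsilon(\cdot)$ be the reflected step function formed from the errors. Fix $x\in\mathcal I$, let $\theta_j$ be nearest to $x$ among $\theta_1,\dots,\theta_k$, and write

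$$Y(y)=\Delta_jI(y>\theta_j)+\rho(y)+\epsilon(y).$$

By (2.5), the contribution of $g_0$ to $|\rho(y)-\rho(x)|$ is at most $\eta\Delta(1+|y-x|/H)$. The other jumps and the mirror images contribute nothing when $|y-x|<a/2$, and at most $2\sum_l|\Delta_l|$ otherwise. Using (2.5) again,

$$|\rho(y)-\rho(x)|\le5\eta\Delta(1+|y-x|/H). \tag{3.5}$$

The definitions of $m^*$ and $m_j$, linear interpolation and (3.4) give, for all real $y$,

$$\Big|\int_x^y\epsilon\Big|\le C\eta\Delta\Big(\frac{m^*}n+|y-x|\Big),\qquad\Big|\int_{\theta_j}^y\epsilon\Big|\le C\eta|\Delta_j|\Big(\frac{m_j}n+|y-\theta_j|\Big). \tag{3.6}$$

Put $w=(x-\theta_j)/h$, and apply (2.2) to $\rho$ and to the integral of $\epsilon$. For $l=0,1,2$ we obtain

$$h^{l+1}\,\partial_x^lD(x,h)=\Delta_j\phi^{(l)}(w)+R_l, \tag{3.7}$$

where, for an absolute constant $C$:

(i) $|R_l|\le C\eta\Delta$ if $m^*/n<h\le H$;

(ii) $|R_l|\le C\eta|\Delta_j|$ if $m_j/n<h\le H$ and $|w|\le\frac12$.

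*Step 3. Bandwidths at which the jump dominates.* On $[-\frac12,\frac12]$ the function $\phi''$ is negative, and $\phi'$ has opposite signs at the two ends. Choose $\eta$ small. By (ii), for $m_j/n<h\le H$ there is then exactly one stationary point $z_j(h)$ of $D$ in the cone $|x-\theta_j|\le h/2$. It is a peak, it depends continuously on $h$, and

$$h|D\{z_j(h),h\}|\ge0.3|\Delta_j|,\qquad h^2|\partial_xD(\theta_j\pm h/2,h)|\ge0.1|\Delta_j|. \tag{3.8}$$

Suppose now that $h>m^*/n$, and consider a stationary point outside the cones. By (i) with $l=1$,

$$|\Delta_j|\phi(w)\le2|\Delta_j\phi'(w)|\le C\eta\Delta.$$

By (i) with $l=0$, and for small $\eta$, this gives $h|D|\le0.1\Delta$ at that point. Since $D$ vanishes at 0 and 1, the points $z_j(h)$ are the $k$ highest peaks.

*Step 4. Smaller bandwidths.* Take any $\tau\in(m_j/n,h_0]$. By (3.8), the $j$-th track cannot leave its cone between bandwidths $h_0$ and $\tau$. Let $x=\theta_j\pm\tau/2$. By (3.5) and (3.6) there is a linear function $Q$ such that

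$$|S(y)-Q(y)|\le C|\Delta_j|\tau(1+|y-x|/\tau)^2.$$

By (3.8), $\tau^3|u(x,\tau)|\ge0.1|\Delta_j|\tau$. Apply Theorem 2.1(a) at both points, with bandwidth $\tau$, $r=3$ and $p=2$. The quantity $\Lambda$ is bounded by an absolute constant, so $|\hat\theta_j-\theta_j|\le C\tau$. Letting $\tau\downarrow m_j/n$ proves (a).

*Step 5. Size of the noise.* Under the conditions of (b), extend the errors to a two-sided stationary sequence. By stationarity and independence of the design, $m_j$ is stochastically dominated by the corresponding supremum over all runs ending at 0 or beginning at 1. That supremum is finite by the ergodic theorem, so $m_j=O_p(1)$. Moreover,

$$m^*\le2(\eta\Delta)^{-1}\max_{l\le n}\Big|\sum_{i\le l}\epsilon_i\Big|.$$

This is $o_p(n)$ in general, and $O_p(n^{1/2})$ for independent errors with finite variance.

For either design, $a$ has a positive limit in probability, and $|X_i-X_{i'}|\le C|i-i'|/n+o_p(1)$ uniformly in $i,i'$. Since $g_0$ is uniformly continuous, some fixed $H$ is admissible with probability tending to 1. Also $X_{\nu_j+l}-x_j=O_p(n^{-1})$ for each fixed integer $l$. Part (b) now follows from (a).

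Under the conditions of (c), let $d>0$. The exponential of $2d\sigma^{-2}\sum(\pm\epsilon_i-d)$, with the sum running in either direction from a fixed index, is a supermartingale. The maximal inequality gives, for $y>0$,

$$P(m_j\ge y)\le4e^{-2\eta^2\Delta_j^2y/\sigma^2},\qquad P(m^*\ge y)\le2ne^{-2\eta^2\Delta^2y/\sigma^2}. \tag{3.9}$$

In particular $P(m^*\ge nh_0)\le2/n$. Part (c) follows from (a) with $H=h_0$.

### 3.3 *Proof of Theorem* 2.3

*Step 1. The limiting track.* Let $u$ be formed from $S_\infty$. Almost surely $W(y)=o(|y|)$ as $|y|\to\infty$. Hence, as $h\to\infty$, the function $h^2u(hw,h)$ converges to $\phi'(w)$ locally uniformly, together with its derivative in $w$. For large $h$ there is therefore exactly one zero $z(h)$ in $[-h/2,h/2]$. It is simple, and $z(h)/h\to0$. Continue it downwards by Theorem 2.1(b).

The vector $(u,u_x,u_{xx})$ is a smooth Gaussian field of two variables. It is nondegenerate at each point, because the derivatives of $\phi$ are linearly independent. A $C^1$ random field from $\mathbb R^2$ to $\mathbb R^3$ whose one-point densities are locally uniformly bounded almost surely has no zeros (Bulinskaya's lemma; see Azaïs and Wschebor (2009), Chapter 6). Thus $u$ has no zeros of order three or more.

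Near a double zero $(x,t_0)$ with, say, $v_{xx}>0$, we have $v(\cdot,t_0)\ge0$ and $v_t>0$. There are then no nearby zeros with $t>t_0$, so a track cannot arrive there from above. Hence our track consists of simple zeros, and its continuation is unique.

*Step 2. Stability.* Let $\mathcal B$ be the separable Banach space of continuous functions that are $o(|y|^3)$ at infinity, with norm $\sup_y|S(y)|/(1+|y|)^3$. Fix a realization of $S_\infty$ that has the properties in Step 1 and is not a polynomial on any interval. Take $b$ so large that $z(b)$ is the only zero of $u(\cdot,b)$ in $[-b/2,b/2]$.

Suppose $S_n\to S_\infty$ in $\mathcal B$, and let $z_n$ be any track of $S_n$ on $(0,b]$ with $|z_n(b)|\le b/2$. We claim that

$$z\text{ has a foot},\qquad\text{and}\qquad z_n\to z\text{ uniformly on }(0,b]. \tag{3.10}$$

The corresponding functions $u_n$ converge to $u$ locally uniformly, so $z_n(b)\to z(b)$. Let $0<b'<b$. Over $[b',b]$, the function $u$ is nonzero on the sides of every sufficiently thin tube about $z$, since the zeros are simple. For large $n$ the track $z_n$ cannot leave the tube. Thus $z_n\to z$ uniformly on $[b',b]$.

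Now fix $\delta>0$. The track $z$ is bounded on $(0,b]$. Cover the $2\delta$-neighbourhood of its range by finitely many adjacent intervals of length $\delta$. As $h\to0$, the function $u(\cdot,h)$ converges as a distribution to $S_\infty'''$, which vanishes on no open interval. So there is a $c>0$ such that, for all small $h$, the interior of each of these intervals contains a point where $|u(\cdot,h)|\ge2c$.

For small $b'$ we may therefore choose $x_-<z(b')<x_+$, each within $2\delta$ of $z(b')$, with $|u(x_\pm,b')|\ge2c$. For large $n$ we also have $x_-<z_n(b')<x_+$ and $|u_n(x_\pm,b')|\ge c$.

Condition (2.3) holds at these points with $p=3$ and a value of $M$ independent of $n$ and of $b'\le1$. Hence $\Lambda b'=O\{b'(\log1/b')^{1/2}\}$, which is less than $\delta$ for small $b'$. By Theorem 2.1(a), both $z$ and $z_n$ stay within $3\delta$ of $z(b')$ on $(0,b']$. This proves (3.10).

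*Step 3. Properties of $\xi$.* The function $S_\infty(-y)+y$ has the same law as $S_\infty$, and its foot is $-\xi$. This gives symmetry. By the Cameron–Martin theorem, the law of $S_\infty(\cdot-d)-S_\infty(-d)$ is equivalent to that of $S_\infty$. Hence the laws of $\xi+d$ and $\xi$ are equivalent for every $d$. An atom at one point would force an atom at every point, so there is none.

*Step 4. Convergence.* For large $n$ the bandwidth $h_0$ is admissible, and $P(m^*<nh_0)\to1$ by (3.9). Put $\tau=\sigma^2/(n\Delta^2)$, so that $n\tau\to\infty$ and $\tau/h_0\to0$. Define

$$S_n(y)=(\Delta_1\tau)^{-1}\int_{\theta_1}^{\theta_1+\tau y}\{Y-\rho(\theta_1)\}.$$

The tracks of $S_n$ are those of the data, recentred at $\theta_1$ and rescaled by $\tau$.

On compact sets the contribution of $\rho$ is $O(\tau^s/\Delta)=o(1)$, and that of the errors converges to $W$ by Donsker's theorem. By (3.9), $A_n=m_1/(n\tau)$ is bounded in probability. By (3.5) and (3.6), with probability tending to 1,

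$$|S_n(y)|\le C(1+A_n)(1+|y|)^2\quad\text{for all }y.$$

Hence $S_n\to S_\infty$ in distribution in $\mathcal B$.

By Theorem 2.2(a), $\xi_n=(\hat\theta_1-\theta_1)/\tau$ is also bounded in probability. Given any subsequence, pass to a further one along which $(S_n,A_n,\xi_n)$ converges in distribution. By Skorokhod's theorem we may suppose that it converges almost surely.

By Step 3 of Subsection 3.2, with probability tending to 1 the rescaled track lies in $[-b/2,b/2]$ at every bandwidth $b\in(A_n,h_0/\tau]$. Applying (3.10) with a sufficiently large $b$ identifies the limit of $\xi_n$ as $\xi$. Finally, $\hat x_1-x_1=\hat\theta_1-\theta_1+O(n^{-1})$ with probability tending to 1, and $n^{-1}=o(\tau)$.

### 3.4 *Proof of Theorem* 2.4

Put $r=q+2$, $\beta=\alpha+1$, $\Gamma(y)=\int_0^yG$ and $\psi=(\phi*\Gamma)^{(r)}$. The function $\psi$ is analytic. It is not identically zero, because $G$ is not a polynomial of degree at most $q$. Choose $B'>B$ with $\psi(\pm B')\ne0$. We may assume that $\tau/\tau_n$ exceeds a large constant, since otherwise the probability bound in (a) is trivial.

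*Step 1. The remainder.* Let

$$R(x)=\int_{x_0}^x(Y-Q)-\Gamma(x-x_0).$$

We claim that, with the stated probability and for all real $x$,

$$|R(x)|\le C_1\zeta\,(\tau+|x-x_0|)^\beta(1+|x-x_0|/H)^r, \tag{3.11}$$

where $C_1$ depends only on $\alpha$. There are three contributions to $R$.

The first is the integral of $g-Q-G(\cdot-x_0)$, with $g$ extended by reflection. Its absolute value is at most $\zeta|x-x_0|^\beta$ when $|x-x_0|\le\delta$, and at most $C_2|x-x_0|^{\beta+r}$ otherwise. We choose $H\le1$ so that $C_2H^r\le\zeta$.

The second is the error of replacing $g$ by the step function with values $g(X_i)$. On $\mathcal I$ its integral is at most $V/n$. Since $n^{-1}\le\tau_n^\beta$, this is at most $\zeta\tau^\beta$.

The third is the noise. We have $n\tau\ge1$, so (2.7) and Markov's inequality give, for $l\ge0$,

$$P\Big\{\sup_{x\in\mathcal I,\ |x-x_0|\le2^l\tau}\Big|\int_{x_0}^x\epsilon\Big|>\zeta(2^{l-1}\tau)^\beta\Big\}\le Cn^{\gamma-1}(2^l\tau)^{\gamma-\beta}.$$

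The sum over $l$ is at most $C(\tau_n/\tau)^{\beta-\gamma}$. Outside these events, the integrated noise is at most $\zeta(\tau+|x-x_0|)^\beta$ on $\mathcal I$. Applying (3.4) to the last two contributions proves (3.11).

*Step 2. Trapping the track.* By (2.2), (3.11) and the homogeneity of $\Gamma$,

$$|h^{r-\beta}u(x_0\pm B'h,h)-\psi(\pm B')|\le C_3\zeta,\qquad\tau\le h\le H,$$

where $C_3$ depends only on $\alpha$, $r$ and $B'$. Choose $\zeta$ so that $C_3\zeta\le\frac12\min|\psi(\pm B')|$. A track that meets the set in the theorem then stays between the lines $x_0\pm B'h$ down to $h=\tau$.

At that bandwidth, $\tau^r|u(x_0\pm B'\tau,\tau)|\ge c\tau^\beta$. Also (2.3) holds at both points with $M=C\tau^\beta$ and $p=\beta+r$. Theorem 2.1(a) places the foot within $C\tau$ of $x_0$. This proves (a).

*Step 3. The starting point.* Under the conditions of (b), the function $\Psi=(\phi*G)^{(q)}$ is not identically zero and vanishes at $\pm\infty$. Choose $B$ so that $|\Psi(w)|\le\frac12\sup|\Psi|$ for $|w|\ge B$. Uniformly in $x\in\mathcal J$, as $h\to0$,

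$$(\phi_h*g)^{(q)}(x)=h^{\alpha-q}\Psi\{(x-x_0)/h\}+O(1).$$

For fixed $h_0$, the difference between $D_q(\cdot,h_0)$ and $(\phi_{h_0}*g)^{(q)}$ tends to zero uniformly, in probability. This is because

$$\sup_{x\in\mathcal I}\Big|\int_0^x(Y-g)\Big|=O_p(n^{\gamma-1}). \tag{3.12}$$

So for small $h_0$, with probability tending to 1, the maximizer is a stationary point within $Bh_0$ of $x_0$. Taylor's theorem gives (2.6) for any $\zeta$, provided $\delta$ is small. Part (b) follows from (a), on taking $\tau$ to be a large multiple of $\tau_n$.

### 3.5 *Proof of Theorem* 2.5

Take $q=1$ in case (a) and $q=0$ in case (b), and keep the notation of Subsection 3.4. Let $\bar u$ denote $(\phi_h*g)''$ or $(\phi_h*f)'$, respectively.

Theorem 2.4(a) is available in case (b) too, with $\gamma=\frac12$. Indeed, let $F$ and $F_n$ be the true and empirical distribution functions. Since $f$ is bounded,

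$$E\sup_{|x-x_0|\le d}|(F_n-F)(x)-(F_n-F)(x_0)|\le C(d/n)^{1/2}.$$

This follows by conditioning on the number of observations in the interval and using the Dvoretzky–Kiefer–Wolfowitz inequality. It takes the place of (2.7) in Step 1 of Subsection 3.4. No reflection or discretization is needed, and Step 2 is unchanged.

In both cases, then, it suffices to find $B$ such that, for each fixed $H>0$, the trunk satisfies $|z(H)-x_0|\le BH$ with probability tending to 1.

*Step 1. The noiseless trunk.* Convolution with a Normal density preserves unimodality of a measure (Ibragimov (1956)). In case (b), therefore, $\phi_h*f$ is unimodal.

In case (a) the measure $dg$ on $(0,1)$ is unimodal. By the method of images, $(\phi_h*g)'$ is, on $\mathcal I$, the density at time $h^2$ of Brownian motion started from $dg$ and killed on leaving $\mathcal I$. This is the limit of the measures obtained by killing only at the times of a fine grid. Those measures result from alternate Normal convolution and restriction to $\mathcal I$, and both operations preserve unimodality. Hence $(\phi_h*g)'$ is unimodal on $\mathcal I$. It is positive inside $\mathcal I$ and zero at the ends, so $\bar u(0,h)>0>\bar u(1,h)$ by Hopf's boundary lemma.

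Thus in both cases $\bar u(\cdot,h)$ has exactly one sign change (on $\mathcal I$, in case (a)), from positive to negative. By (3.3), a multiple zero would produce two sign changes at a slightly smaller bandwidth. So there is a single zero $x_h$, which is simple and continuous in $h$.

As $h\to0$, dominated convergence gives $h^{r-\beta}\bar u(x_0+hw,h)\to\psi(w)$. The sign conditions on $c_\pm$ imply that $\psi(-w)>0>\psi(w)$ for large $w$. For $\alpha>0$ this is because $\psi\sim G^{(q+1)}$ at $\pm\infty$, and for $\alpha=0$ because $\psi=(c_+-c_-)\phi'$. Hence $|x_h-x_0|/h$ is bounded as $h\to0$.

The ratio is also bounded as $h\to\infty$. This is trivial in case (a), and in case (b) it follows from $h^2\bar u(x_0+hw,h)\to\phi'(w)$. Choose

$$B>\sup_{h>0}|x_h-x_0|/h.$$

*Step 2. The empirical trunk.* Put $w_\pm(h)=x_0\pm Bh$, truncated to $\mathcal I$ in case (a). Let $\kappa(h)=\exp(\pi^2h^2/2)$ in case (a), and $\kappa(h)=h^2$ in case (b).

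The functions $\mp\kappa(h)\bar u\{w_\pm(h),h\}$ are continuous and positive, and they have positive limits as $h\to\infty$. In case (b) this follows from Step 1. In case (a) it follows from the cosine expansion of $g$, because $\int_0^1g(x)\cos(\pi x)\,dx<0$. They are therefore bounded away from zero on $[H,\infty)$. Moreover,

$$\sup_{h\ge H}\,\sup_x\,\kappa(h)|u(x,h)-\bar u(x,h)|\to0\quad\text{in probability.}$$

In case (b) the left side is at most $C\sup|F_n-F|$. In case (a) we use the cosine expansion again, noting that the $l$-th coefficient of $Y-g$ is at most $Cl$ times the left side of (3.12). Consequently, with probability tending to 1,

$$u\{w_-(h),h\}>0>u\{w_+(h),h\}\quad\text{for all }h\ge H. \tag{3.13}$$

It remains to check that $u(\cdot,h)$ has only one zero for large $h$. In case (a), with probability tending to 1 the first cosine coefficient of $Y$ is nonzero. Then $\kappa(h)u(x,h)$ converges in $C^1(\mathcal I)$ to a nonzero multiple of $\cos\pi x$. In case (b), once $h$ exceeds the sample range, the density estimator is strictly concave on the convex hull of the sample and strictly monotone on either side of it.

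So the trunk exists. By (3.13) it lies between $w_-$ and $w_+$ for large $h$, and cannot cross either of them while $h\ge H$. Hence $|z(H)-x_0|\le BH$, which completes the proof.
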